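# Sharp Limits on the Sparsity of Root Causal Effects

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The conditional root causal effect (CRCE) measures how strongly the factors that first perturb a gene affect an individual's phenotype. The omnigenic root causal model holds that each patient has only a few large CRCEs. We determine how far this claim can go in acyclic networks where each variant has at most one direct target and each gene has heritability at most $h^2<1$, measured by conditional maximal correlation. First, the expected sum of squared CRCEs never exceeds $\mathrm{Var}(Y)/(1-h^2)$, so large effects are few on average in every such network. Second, a few genes cannot dominate a sufficiently heritable polygenic phenotype. Suppose that heritability $H^2$ acts entirely through small effects on unlinked genes. As those effects shrink, any fixed number of genes, chosen separately for each individual, carries a share of at most $(h^2-H^2)/\{h^2(1-H^2)\}$ of the expected sum. Quantitative phenotypes approach this bound. Third, for binary phenotypes, the worst-case fraction of individuals whose sum exceeds $L$ decays only as $1/L$. We find the exact constant with and without linkage disequilibrium. With linkage disequilibrium, it changes form at $h^2=1/2$.

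## 1 Introduction

A root causal gene is a gene whose expression is the first to change on the way to disease. Strobl and Gamazon [1] quantify this role with the conditional root causal effect (CRCE). Their Transcriptome-Wide Root Causal Inference (TWRCI) algorithm estimates CRCEs from variants, expression levels and a phenotype. It finds only a few large CRCEs in two complex diseases, which the authors regard as consistent with the *omnigenic root causal model* [2].

That model has two readings in [1]. Under the *count* reading, each patient has few genes with large CRCEs. Under the *share* reading, those few genes account for most of the disease process. The distinction matters for treatment because complex traits typically spread their heritability over many loci [3]. We therefore ask which of these properties follow from the causal model, and which it rules out.

Existing inequalities cover special cases. Take independent binary variants, genes that are noisy copies of them and no edges between genes. The mean squared CRCE is then the *stable influence* of Boolean analysis, whose sum has a known bound [4]. Maximal correlation also cannot increase under independent products [5] or adaptive wirings [6]. These results do not bound CRCEs in a general network with linkage disequilibrium (LD), and they do not describe individuals. Intrinsic causal contributions add up by construction [7], whereas each CRCE conditions on a different set of variables. Recent bounds on counterfactual heritability concern the genotype as a whole [8]. We know of no earlier bounds on the personalized share of CRCEs or on their tails.

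This paper establishes three results for genes of bounded heritability:

1. We bound the expected sum of squared CRCEs for any acyclic graph, any mechanisms and any LD. The constant is optimal.
2. We prove a lower bound on the part of this sum that lies *outside* each individual's top $k$ genes. The bound depends on polygenicity and is asymptotically optimal for quantitative phenotypes.
3. We find the exact worst-case tail of the sum for binary phenotypes. The matching examples use on/off genes with at most two parent genes each.

## 2 Results

### 2.1 Setup

We use the causal model of [1], described in Methods 4.1. Variants $S$ cause expression levels $X_1,\dots,X_m$ and a phenotype $Y$. The set $S_i$ contains the variants that directly cause $X_i$, and $S_{-i}$ contains all other variants. Let $D_i$ consist of $S_{-i}$ and the parent genes of $X_i$. The CRCE is

$$\Gamma_i=\mathbb E(Y\mid X_i,D_i)-\mathbb E(Y\mid D_i).$$

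We summarize an individual by the *burden* $Z=\sum_i\Gamma_i^2$ and by the number $N_\varepsilon$ of genes with $|\Gamma_i|\ge\varepsilon$.

We add one assumption. Given $D_i$, the variants $S_i$ explain at most a fraction $h^2<1$ of the variance of any function of $X_i$. For an on/off gene, this bounds its ordinary heritability in each context. We write

$$\lambda=\frac1{1-h^2},\qquad v=\mathbb E\,\mathrm{Var}(Y\mid S)=(1-H^2)\mathrm{Var}(Y),$$

where $H^2$ is the broad-sense heritability of $Y$ on the observed scale.

### 2.2 Large effects are always few on average

Every such network satisfies

$$\varepsilon^2\,\mathbb EN_\varepsilon\le \mathbb EZ\le\lambda v$$

(Theorem 1). The number of genes does not appear. For a binary disease, dividing by the prevalence gives $\mathbb E(N_\varepsilon\mid Y=1)\le\lambda/\varepsilon^2$. If $h^2=0.2$, for example, then patients have on average at most 20 genes that shift their risk by 0.25 or more. The count reading thus holds on average for every disease in the model.

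Some bound on heritability is necessary. If genes copy independent fair binary variants exactly and $Y$ is their parity, then all $m$ genes have $|\Gamma_i|=1/2$ in everyone.

### 2.3 Polygenicity caps the share of the top genes

Let $Z^{(k)}$ denote the sum of an individual's $k$ largest values of $\Gamma_i^2$. These genes may differ between individuals. We formalize the share reading as $\mathbb EZ^{(k)}/\mathbb EZ\approx1$ for small $k$.

Consider a phenotype whose heritability acts entirely through small effects on unlinked genes. Theorem 2 gives

$$\frac{\mathbb EZ^{(k)}}{\mathbb EZ}\le\frac{h^2-H^2}{h^2(1-H^2)}+o(1)\tag{1}$$

as the genetic effects shrink. If they have size $O(M^{-1/2})$ on a standardized phenotype, then this holds for all $k=o(M)$. With $h^2=0.2$ and $H^2=0.15$, the top genes carry less than 30% of the expected burden in the limit. With $H^2=h^2$, they carry none of it. The general form of the theorem also allows LD and variants that directly cause $Y$.

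### 2.4 Some individuals can have very many root causal genes

The average bound does not extend to every individual. For $h^2=1/2$ and every odd $n$, we construct a disease in which a fraction $1/(n+1)$ of the population has $n$ genes with $|\Gamma_i|=1/2$.

More generally, the worst-case probability that $Z\ge L$ is asymptotically $c\,\pi(1-\pi)/L$ for a disease of prevalence $\pi$ (Theorem 3). Table 1 gives $c$. It also covers the modified effect $\Gamma_i^*$, with burden $Z^*$, that conditions on all genes preceding $X_i$ in a causal order.

| Conditioning | Unlinked genes | Arbitrary LD |
|---|---|---|
| Parent genes ($Z$) | $\lambda/4$ | $\lambda^2/4$ if $h^2\le\frac12$, and $\lambda-1$ if $h^2\ge\frac12$ |
| All preceding genes ($Z^*$) | $0$ | $\lambda-1$ |

**Table 1.** Exact tail constants $c$. Markov's inequality only gives $\lambda$.

Heavy tails thus have two sources: LD, and conditioning on parents alone. Removing both makes the tail decay faster than every power of $L$ (Lemma 2).

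## 3 Discussion

We separated two readings of the omnigenic root causal model. The count reading, on average, follows from bounded expression heritability. The share reading is a substantive hypothesis, and it fails when polygenic heritability mediated by expression approaches the heritability of expression. Polygenic effects force many small CRCEs, and these use up a fixed total.

The results do not conflict with the consistency theorem of [1] or with the particular genes reported there. They show that evidence for the model should include the size of the large CRCEs relative to the sum of the small ones. Screening genes by significance can discard exactly those small effects.

Our analysis has limitations. For continuous expression, maximal correlation can exceed ordinary heritability. Our share uses squared CRCEs averaged over the whole population, and other measures of pathology may behave differently. We prove that (1) is optimal only for quantitative phenotypes, although it also holds for binary ones. For unlinked genes, we obtain exact constants for the burden but not for the count. Finally, the extremal networks are artificial. They show that stronger guarantees require further biological assumptions.

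In summary, expression heritability limits both the number of large root causal effects and, together with polygenicity, their share of the total.

## References

1. Strobl, E. V. & Gamazon, E. R. Transcriptome-wide root causal inference. Preprint (2024).
2. Strobl, E. V. & Gamazon, E. R. Discovering root causal genes with high-throughput perturbations. *eLife*, doi:10.7554/eLife.100949 (2025).
3. Boyle, E. A., Li, Y. I. & Pritchard, J. K. An expanded view of complex traits: from polygenic to omnigenic. *Cell* **169**, 1177–1186 (2017).
4. O'Donnell, R. *Analysis of Boolean Functions*, Section 2.4 (Cambridge University Press, 2014).
5. Witsenhausen, H. S. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* **28**, 100–113 (1975).
6. Beigi, S. & Gohari, A. Monotone measures for non-local correlations. *IEEE Trans. Inf. Theory* **61**, 5185–5208 (2015).
7. Janzing, D. *et al.* Quantifying intrinsic causal contributions via structure preserving interventions. In *AISTATS* (2024).
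8. Lei, H., Shi, J., Cao, H. & Zhao, Q. Heritability: a counterfactual perspective. arXiv:2605.24123 (2026).
9. Rényi, A. On measures of dependence. *Acta Math. Acad. Sci. Hungar.* **10**, 441–451 (1959).
10. Burkholder, D. L. Distribution function inequalities for martingales. *Ann. Probab.* **1**, 19–42 (1973).
11. Gopalan, P., Servedio, R. A., Tal, A. & Wigderson, A. Degree and sensitivity: tails of two distributions. arXiv:1604.07432 (2016).
12. Meek, C. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 411–418 (1995).
13. Steele, J. M. An Efron–Stein inequality for nonsymmetric statistics. *Ann. Stat.* **14**, 753–758 (1986).

## 4 Methods

### 4.1 Causal Model

We list the genes in a causal order and let $\mathrm{Pa}_i\subseteq X_{<i}$ denote the parent genes of $X_i$. A *network* is a system

$$X_i=f_i(\mathrm{Pa}_i,S_i,E_i),\qquad Y=f_Y(X_1,\dots,X_m,S_0,E_Y),$$

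where $S_0,S_1,\dots,S_m$ partition $S$ and $\mathbb EY^2<\infty$. The errors are independent of each other and of $S$. The law of $S$ is arbitrary. We call the genes *unlinked* if $S_0,\dots,S_m$ are independent, which still permits LD within each set.

The model of [1] takes this form when we keep the genes that cause $Y$ and let $S$ be its set $T$ of variants associated with $Y$. Our $X_i$ is the true expression level, and $\Gamma_i$ is then Equation (5) of [1].

Fix $0<h<1$. We assume throughout that every square-integrable $\psi=\psi(X_i,D_i)$ satisfies

$$\mathrm{Var}\{\mathbb E(\psi\mid S_i,D_i)\mid D_i\}\le h^2\,\mathrm{Var}(\psi\mid D_i).\tag{2}$$

In other words, the maximal correlation [9] of $X_i$ and $S_i$ given $D_i$ is at most $h$.

We define $\Gamma_i^*$ by replacing $D_i$ with $D_i^*=(X_{<i},S_{-i})$, and we set $Z^*=\sum_i(\Gamma_i^*)^2$.

### 4.2 Genetic and Non-Genetic Parts of the CRCE

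Let $\mathcal F_i=\sigma(S,X_{\le i})$, $M_i=\mathbb E(Y\mid\mathcal F_i)$ and $d_i=M_i-M_{i-1}$. Martingale differences are orthogonal, so $\sum_i\mathbb Ed_i^2\le v$.

We split $\Gamma_i$ into a genetic part $G_i=\mathbb E(\Gamma_i\mid\mathcal F_{i-1})$ and a non-genetic part $U_i=\Gamma_i-G_i$. We also define the *genetic effect*

$$g_i=\mathbb E(Y\mid S)-\mathbb E(Y\mid S_{-i}),$$

which involves no expression levels.

**Lemma 1.** *The following hold for each gene:*

(a) $\mathbb E(G_i^2\mid D_i)\le h^2\,\mathbb E(\Gamma_i^2\mid D_i)$ *and* $\mathbb E(\Gamma_i^2\mid D_i)\le\lambda\,\mathbb E(U_i^2\mid D_i)$;

(b) $\mathbb E(d_i\Gamma_i)=\mathbb EU_i^2\le\mathbb Ed_i^2$;

(c) $\mathbb E(\Gamma_i\mid S)=g_i$;

(d) $\mathbb E(\Gamma_i^*\mid X_i,D_i)=\Gamma_i$.

*Parts (a) and (b) also hold for the starred quantities, with $U_i^*=d_i$. In particular, $\mathbb EZ\le\lambda v$ and $\mathbb EZ^*\le\lambda v$.*

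The next lemma adapts the classical moment argument for martingale square functions [10]. The $\Gamma_i^*$ are not martingale differences. We overcome this by treating each genetic part as a new phenotype.

**Lemma 2.** *Suppose that the genes are unlinked and $|Y|\le1$. For every integer $p\ge1$, we have $\mathbb E(Z^*)^p\le C_pv$, where $C_p$ depends only on $p$ and $h$.*

### 4.3 Extremal Networks

The examples make many genes pivotal on a rare event, much as Hamming codes do for Boolean sensitivity [11]. Fix a prevalence $\pi$, a step size $0<\delta\le\min(\pi,1-\pi)$, a number $t\in(0,1]$, positive integers $J$ and $R$, and an odd integer $n$.

#### 4.3.1 Common Design

Risk follows a walk $W_0=\pi,W_1,\dots,W_J$, and $Y\sim\mathrm{Bernoulli}(W_J)$. Stage $r$ is *open* if $\delta\le W_{r-1}\le1-\delta$. Different stages use independent variants and errors.

Each stage has a fair sign $\rho$, an independent controller and an $R\times n$ array of *main genes* with values $\pm1$. We partition the array into sets called *alarms*. The controller chooses one row or one alarm. Each row has probability proportional to $t$, and each alarm has probability proportional to $1-t$.

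A main gene is *flagged* if its stage is open and the chosen set contains it. Its flag is one of its parents, and it equals 1 when unflagged. Given that a gene is flagged, its row was chosen with probability $t$.

Each row has an output $\xi=\pm1$. If the stage is open and a row is chosen, then $W_r=W_{r-1}+\delta\xi$ for that row. Otherwise $W_r=W_{r-1}$.

We implement the signs, controllers, flags, walk and phenotype with independent biased coins and Boolean gates with at most two inputs. Each coin or gate other than $Y$ is an auxiliary gene. It has one independent fair binary variant, which it ignores.

#### 4.3.2 Unlinked Design

The whole array forms one alarm. Gene $b$ of a row has an independent fair variant $\sigma_b=\pm1$ and an independent error $e_b=\pm1$ with mean $h$. A flagged row obeys $X_b=X_{b-1}\sigma_be_b$, where $X_0=\rho$. The parents of $X_b$ are $X_{b-1}$ and its flag. The output is $X_n$.

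#### 4.3.3 Linked Design

The $n$ columns are the alarms. Gene $b$ of a row has two variants: a sign $\sigma_b$ and an indicator of being *noisy*. Put

$$\theta=\frac1{h^2+n(1-h^2)}.$$

The rows have independent genotypes with the following law:

- With probability $h^2\theta$, no gene is noisy and $\sigma$ is uniform on $\{\pm1\}^n$.
- For each $b$, with probability $(1-h^2)\theta$, only gene $b$ is noisy and $\sigma$ is uniform subject to $\prod_j\sigma_j=1$.

A flagged gene equals $\rho\sigma_b$ if it is not noisy, and $\rho$ times a fresh fair sign if it is. Its parents are $\rho$ and its flag. The output is the product of the row.

**Lemma 3.** *Both designs satisfy (2) and $\mathbb P(Y=1\mid S)=\pi$. Moreover:*

(a) *In the unlinked design, a flagged gene in position $b$ has $|\Gamma|=t\delta h^{n-b}$.*

(b) *In the linked design, a flagged gene has $|\Gamma|=t\delta$ whenever no other gene in its row is noisy. The same holds for $\Gamma^*$ if $t=1$ and the genes are ordered by stage.*

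(c) *Let $\omega=\delta^2\sum_r\mathbb P(\text{stage }r\text{ is open})$. If the total probability of the alarms in a stage tends to zero and then $J\to\infty$, then $\liminf\omega\ge\pi(1-\pi)-\delta$.*

#### 4.3.4 Polygenic Design

Let $0<H\le h$. Take $M$ genes $X_j=\sigma_je_j$ without parents, together with a chain $X_0'=\rho$, $X_b'=X_{b-1}'\sigma_b'e_b'$ for $1\le b<k$. All signs are independent and distributed as in 4.3.2. Set

$$Y=\frac{H}{h\sqrt M}\sum_{j=1}^MX_j+\sqrt{1-H^2/h^2}\;X_{k-1}'.\tag{3}$$

The assumptions of TWRCI do not exclude the behavior of any of these designs:

**Lemma 4.** *Build any of the three designs with some $h'<h$ in place of $h$. An arbitrarily small perturbation satisfies (2) as well as the faithfulness, relevance and exchangeability assumptions of [1]. Unlinked genes remain unlinked.*

### 4.4 Main Theorems

Suprema below range over networks of any size that satisfy (2) and have a binary phenotype with fixed prevalence $\pi\in(0,1)$. For $Z^*$, they also range over causal orders.

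**Theorem 1.** (Average) *Every network satisfying (2) has $\varepsilon^2\mathbb EN_\varepsilon\le\mathbb EZ\le\lambda v$. Furthermore, $\sup\mathbb EZ=\lambda\pi(1-\pi)$, even over unlinked genes. With LD allowed, $\sup\varepsilon^2\mathbb EN_\varepsilon\ge\lambda\{\pi(1-\pi)-\varepsilon\}$.*

We measure polygenicity at scale $\eta>0$ by $B=\sum_i\mathbb E\big(g_i^2\,1\{|g_i|\le\eta\}\big)$.

**Theorem 2.** (Share) *Every network satisfying (2) with $B>0$ obeys, for all $k\ge1$,*

$$\frac{\mathbb EZ^{(k)}}{\mathbb EZ}\le1-\frac{(1-h^2)B}{h^2v}+5\left(\frac{k\eta^2}{h^2B}\right)^{1/3}.\tag{4}$$

*Suppose also that the genes are unlinked, no variant directly causes $Y$, $\mathrm{Var}(Y)=1$ and all $|g_i|\le\eta$. Then*

$$\frac{\mathbb EZ^{(k)}}{\mathbb EZ}\le\frac{h^2-H^2}{h^2(1-H^2)}+5\left(\frac{k\eta^2}{h^2H^2}\right)^{1/3}.\tag{5}$$

*For every $0<H\le h$, the networks (3) approach the first term of (5) as $k\to\infty$ and $k\eta^2\to0$.*

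Let $\kappa=\max_{0\le t\le1}(\lambda t-t^2)$. This is the upper right entry of Table 1, and the maximizer is $t=\min(1,\lambda/2)$.

**Theorem 3.** (Tails) *In each cell of Table 1, with $Z^*$ in place of $Z$ in the second row,*

$$\lim_{L\to\infty}L\,\sup\mathbb P(Z\ge L)=c\,\pi(1-\pi).$$

*With LD allowed and $\varepsilon>0$ fixed, every limit point of $n\varepsilon^2\sup\mathbb P(N_\varepsilon\ge n)$ as $n\to\infty$ lies between $\kappa\{\pi(1-\pi)-2\varepsilon\}$ and $\kappa\,\pi(1-\pi)$.*

## 5 Supplementary Materials

### 5.1 Proofs of the Lemmas

**Proof of Lemma 1.** The genes $X_{<i}$ are functions of $S_{-i}$ and their errors, and $X_i$ depends on them only through $\mathrm{Pa}_i$. Hence

$$S_i\perp X_{<i}\mid S_{-i}\qquad\text{and}\qquad(S_i,X_i)\perp X_{<i}\mid D_i.\tag{6}$$

No later equation contains $S_i$, so $M_i$ is a function of $(X_{\le i},S_{-i})$. Integrating out $X_{<i}$ with (6) shows that $\phi_i=\mathbb E(Y\mid X_i,S_i,D_i)$ is a function of $(X_i,D_i)$. Thus $\Gamma_i=\phi_i-\mathbb E(Y\mid D_i)$.

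(a) We have $G_i=\mathbb E(\Gamma_i\mid S_i,D_i)$ by (6), and $\mathbb E(\Gamma_i\mid D_i)=0$. Assumption (2) gives the first inequality. The second follows because $G_i$ and $U_i$ are orthogonal given $D_i$.

(b) The variable $U_i$ is a function of $(X_i,S_i,D_i)$. Both $U_i$ and $d_i$ have mean zero given $\mathcal F_{i-1}$, while $G_i$ and $\phi_i-U_i$ are $\mathcal F_{i-1}$-measurable. Therefore

$$\mathbb E(d_i\Gamma_i)=\mathbb E(d_iU_i)=\mathbb E(YU_i)=\mathbb E(\phi_iU_i)=\mathbb EU_i^2.$$

Cauchy–Schwarz applied to $\mathbb E(d_iU_i)$ then gives $\mathbb EU_i^2\le\mathbb Ed_i^2$.

(c) We have $\mathbb E(\phi_i\mid S)=\mathbb E(Y\mid S)$. The first relation in (6) gives $\mathbb E\{\mathbb E(Y\mid D_i)\mid S\}=\mathbb E(Y\mid S_{-i})$.

(d) Given $(X_i,D_i)$, the first term of $\Gamma_i^*$ has mean $\mathbb E(Y\mid X_i,D_i)$. The second has mean $\mathbb E(Y\mid D_i)$ by (6).

Finally, $(S_i,X_i)$ has the same law given $D_i^*$ as given $D_i$. Assumption (2) therefore survives when we declare all of $X_{<i}$ to be parents. In that network $\phi_i=M_i$, so $U_i^*=d_i$. Summing (a) and (b) over $i$ bounds $\mathbb EZ$ and $\mathbb EZ^*$. ∎

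**Proof of Lemma 2.** We use induction on $p$, over all networks and phenotypes at once. Lemma 1 gives the case $p=1$. Assume the claim for $p$, and let $\lesssim$ hide constants that depend only on $p$ and $h$. Each of $\Gamma_i^*$, $d_i$ and $G_i^*$ is at most 2 in magnitude.

Put $V_i=\sum_{j\le i}(\Gamma_j^*)^2$. Telescoping gives

$$\mathbb EV_m^{p+1}\lesssim\sum_i\mathbb E\{(\Gamma_i^*)^2(1+V_{i-1}^p)\}.\tag{7}$$

Let the operator $P_i$ average the argument $s_i$ over the law of $S_i$. Let $K_j$ average $x_j$ over the mechanism of gene $j$. Since the genes are unlinked,

$$M_{j-1}=K_jM_j,\qquad\Gamma_j^*=(I-P_jK_j)M_j,\qquad G_i^*=(I-P_i)M_{i-1}.$$

Split the vector $(\Gamma_j^*)_{j<i}$ as $a_i+b_i$, where $a_i=(P_i\Gamma_j^*)_{j<i}$ is a function of $D_i^*$. For $j<i$, the operator $P_i$ commutes with $P_j$ and $K_j$. Coordinate $j$ of $b_i$ is therefore

$$(I-P_jK_j)K_{j+1}\cdots K_{i-1}G_i^*.$$

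This is the starred CRCE of gene $j$ for the phenotype $G_i^*$. That phenotype depends only on $X_{<i}$ and on variants outside $S_1,\dots,S_{i-1}$. It is thus a valid phenotype for the first $i-1$ genes. The inductive hypothesis for $G_i^*/2$ and Lemma 1 give

$$\sum_i\mathbb E\|b_i\|^{2p}\lesssim\sum_i\mathbb E(G_i^*)^2\lesssim v.\tag{8}$$

Next use $V_{i-1}=\|a_i+b_i\|^2$, and apply Lemma 1(a) given $D_i^*$:

$$\begin{aligned}\mathbb E\{(\Gamma_i^*)^2V_{i-1}^p\}&\lesssim\mathbb E\{(\Gamma_i^*)^2\|a_i\|^{2p}\}+\mathbb E\|b_i\|^{2p}\\&\lesssim\mathbb E(d_i^2\|a_i\|^{2p})+\mathbb E\|b_i\|^{2p}\\&\lesssim\mathbb E(d_i^2V_{i-1}^p)+\mathbb E\|b_i\|^{2p}.\end{aligned}$$

The variable $V_j$ is $\mathcal F_j$-measurable, and $\mathbb E(\sum_{i>j}d_i^2\mid\mathcal F_j)\le1$. Hence

$$\sum_i\mathbb E(d_i^2V_{i-1}^p)=\sum_j\mathbb E\Big\{(V_j^p-V_{j-1}^p)\sum_{i>j}d_i^2\Big\}\le\mathbb EV_m^p\lesssim v.$$

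Substituting these bounds and (8) into (7) completes the induction. ∎

**Proof of Lemma 3.** The output of a chosen row is $\rho$ times a sign that does not involve $\rho$. In the linked design, this uses that $n$ is odd. Each increment of $W$ is therefore symmetric given $S$ and all earlier stages. It follows that $\mathbb P(Y=1\mid S)=\pi$. It also follows that we may replace $Y$ by $W_r$ when computing a CRCE in stage $r$.

Auxiliary genes and unflagged main genes satisfy (2) trivially. Consider a flagged main gene $X_b$ with conditioning set $D$. Given $D$, it is independent of $W_{r-1}$ and of the controller, and its row was chosen with probability $t$.

(a) Given $D$, the gene is a fair sign with correlation $\pm h$ with $\sigma_b$, so (2) holds. Given $X_b$ as well, the output has mean $X_bh^{n-b}\prod_{j>b}\sigma_j$. Multiplying by $t\delta$ gives the CRCE.

(b) If another gene in the row is noisy, then the parity constraint makes the variants of gene $b$ a function of $D$. The left side of (2) then vanishes.

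Otherwise, three genotypes of the row are compatible with $D$. Gene $b$ is not noisy in two of them, which have opposite signs $\sigma_b$ and mass $h^2\theta2^{-n}$ each. It is noisy in the third, which has mass $(1-h^2)\theta2^{1-n}$. Thus $X_b$ is a fair sign given $D$. Its mean given its own variants is $\pm1$ with probability $h^2$ and zero otherwise, which proves (2).

In this second case, if the row is chosen, then $D$ determines its other genes. Hence $\Gamma=\pm t\delta X_b$. When $t=1$, the flag implies that the row is chosen, and conditioning on all preceding genes leaves this calculation unchanged.

(c) We have $\omega\ge\mathbb E(W_J-\pi)^2=\pi(1-\pi)-\mathbb E\{W_J(1-W_J)\}$. Without alarms, $W$ is a simple random walk stopped on leaving $[\delta,1-\delta]$. It stops almost surely, at a point where $W(1-W)<\delta$. ∎

**Proof of Lemma 4.** The bound (2) holds with $h'$ for every parent configuration, including those of probability zero. First flip each gene independently with a small probability. This cannot increase maximal correlation, and it makes every gene's mechanism strictly positive. The heritability of a binary gene is then continuous in its mechanism and in the conditional law of its variants.

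In the linked design, next mix in a small amount of a product law on genotypes with full support. Choose this law so close to a point mass that all heritabilities under it are below $h^2$. The conditional law of $S_i$ moves arbitrarily little in contexts that previously had positive probability. In new contexts, it equals the product marginal. All heritabilities thus remain strictly below $h^2$. The other designs already have full support on genotypes.

Represent LD, when present, by one finite latent parent of all variants. In a finite-state Bayesian network, the unfaithful parameters have Lebesgue measure zero [12]. A further small perturbation therefore achieves faithfulness and preserves (2). Every gene has a variant and every variant is an ancestor of $Y$. Hence $T=S$, and relevance and exchangeability hold.

Probabilities, and conditional expectations given events of positive probability, move arbitrarily little in each step. ∎

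### 5.2 Proofs of the Theorems

**Proof of Theorem 1.** Lemma 1 and $\varepsilon^2N_\varepsilon\le Z$ give the upper bound.

For the lower bounds, take $t=1$, so that no alarm occurs. The unlinked design has $\mathbb EZ\ge\omega\sum_{j=0}^{n-1}h^{2j}$ by Lemma 3(a). Let $n,J\to\infty$, apply Lemma 3(c), and then let $\delta\to0$.

In the linked design, take $\delta=\varepsilon$. A row has no noisy gene outside a given position with probability $\theta$. Lemma 3(b) thus gives $\varepsilon^2\mathbb EN_\varepsilon\ge n\theta\omega$. The claim follows because $n\theta\to\lambda$. It is trivial when $\varepsilon>\min(\pi,1-\pi)$. ∎

**Proof of Theorem 2.** Lemma 1(c) gives $g_i=\mathbb E(G_i\mid S)$, so $\mathbb Eg_i^2\le h^2\mathbb E\Gamma_i^2$ by Lemma 1(a). Therefore

$$B/h^2\le\mathbb EZ\le\lambda v.\tag{9}$$

Put $w_i=g_i1\{|g_i|\le\eta\}$ and $\bar w_i=w_i-\mathbb E(w_i\mid S_{-i})$. Then $|\bar w_i|\le2\eta$ and $\sum_i\mathbb E\bar w_i^2\le B$. Since $\mathbb E(g_i\mid S_{-i})=0$, Lemma 1(c) gives

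$$B=\sum_i\mathbb E(\Gamma_i\bar w_i).$$

Fix $\varepsilon>0$ and let $\psi_i=\Gamma_i1\{|\Gamma_i|<\varepsilon\}$. This is still a function of $(X_i,D_i)$, and $\mathbb E(\bar w_i\mid D_i)=0$ by (6). Assumption (2) therefore yields $\mathbb E(\psi_i\bar w_i)\le h\|\psi_i\|_2\|\bar w_i\|_2$. We also have $|\Gamma_i-\psi_i|\le\Gamma_i^2/\varepsilon$. Writing $\Psi=\sum_i\mathbb E\psi_i^2$, we obtain

$$B\le h\sqrt{\Psi B}+\frac{2\eta\,\mathbb EZ}{\varepsilon}.$$

The inequality $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$ now gives

$$\Psi\ge\frac B{h^2}-\frac{4\eta\,\mathbb EZ}{h^2\varepsilon}.$$

Every individual satisfies $Z-Z^{(k)}\ge\sum_i\psi_i^2-k\varepsilon^2$. Take expectations, divide by $\mathbb EZ$ and use both sides of (9):

$$1-\frac{\mathbb EZ^{(k)}}{\mathbb EZ}\ge\frac B{h^2\lambda v}-\frac{4\eta}{h^2\varepsilon}-\frac{k\varepsilon^2h^2}B.$$

The choice $\varepsilon^3=\eta B/(kh^4)$ proves (4).

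The Efron–Stein inequality [13] states that a square-integrable function $f$ of independent $S_1,\dots,S_m$ satisfies $\mathrm{Var}(f)\le\sum_i\mathbb E\{f-\mathbb E(f\mid S_{-i})\}^2$. Under the additional assumptions, it applies to $f=\mathbb E(Y\mid S)$ and gives $B\ge H^2$. Since $v=1-H^2$, we obtain (5).

In (3), we have $\mathrm{Var}(Y)=1$ and $\mathbb E(Y\mid S)=HM^{-1/2}\sum_j\sigma_j$. The heritability is thus $H^2$, and we may take $\eta=H/\sqrt M$. The $M$ parentless genes contribute $H^2/h^2$ to $Z$. The $k$ chain genes contribute $(1-H^2/h^2)\sum_{j=0}^{k-1}h^{2j}$, by the calculation in Lemma 3(a). As $k\to\infty$, their share tends to

$$\frac{\lambda(1-H^2/h^2)}{H^2/h^2+\lambda(1-H^2/h^2)}=\frac{h^2-H^2}{h^2(1-H^2)}.$$

Taking $M/k\to\infty$ gives $k\eta^2\to0$. ∎

**Proof of Theorem 3.**

*Upper bounds.* Let $A=\{Z\ge L\}$ and $y=\mathbb E(Z1_{A^c})$. Then

$$L\,\mathbb P(A)\le\mathbb EZ-y.\tag{10}$$

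Lemma 1 gives $\mathbb P(A)=O(1/L)$. All implied constants below depend only on $h$.

First allow arbitrary LD. Put $Q=\sum_id_i^2$ and $w=\mathbb EQ\le v$. We may assume $w>0$, since otherwise $Z=0$. By Lemma 1, some $\tau\in[0,1]$ satisfies

$$\sum_i\mathbb E(d_i\Gamma_i)=\tau w,\qquad\mathbb EZ\le\lambda\tau w.$$

The phenotype is binary, so $d_i^2\le1$ and $\mathbb E(\sum_{j>i}d_j^2\mid\mathcal F_i)\le1/4$. Expanding the square gives $\mathbb EQ^2\le3w/2$. Hölder's inequality then shows that

$$\zeta:=\mathbb E(\sqrt{QZ}\,1_A)\le(\mathbb EQ^2)^{1/4}(\mathbb EZ)^{1/2}\,\mathbb P(A)^{1/4}=O(L^{-1/4}).$$

Split $\sum_i\mathbb E(d_i\Gamma_i)$ over $A$ and $A^c$, and apply Cauchy–Schwarz. This gives $\tau w\le\zeta+\sqrt{wy}$, and hence $y\ge\tau^2w-2\zeta$. By (10),

$$L\,\mathbb P(A)\le(\lambda\tau-\tau^2)w+2\zeta\le\kappa v+O(L^{-1/4}).$$

The same argument applies to $Z^*$. There $U_i^*=d_i$ forces $\tau=1$, which gives the constant $\lambda-1$.

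Now assume that the genes are unlinked. Lemma 2 bounds $\mathbb E(Z^*)^2$, so $\mathbb P(Z^*\ge L)=O(L^{-2})$. This gives the constant 0. Hölder's inequality also gives $\mathbb E(\sqrt{Z^*Z}\,1_A)=O(L^{-1/4})$. By Lemma 1(d),

$$\mathbb EZ=\sum_i\mathbb E(\Gamma_i^*\Gamma_i)\le\sqrt{\lambda v\,y}+O(L^{-1/4}).$$

Since $\sqrt{\lambda vy}-y\le\lambda v/4$, inequality (10) gives the constant $\lambda/4$.

In all cases $v\le\pi(1-\pi)$. The upper bound for counts follows by taking $L=n\varepsilon^2$.

*Lower bound for unlinked genes.* Use the unlinked design with $t=1/2$. Each controller chooses the alarm with probability $1/(R+1)$, independently of the other controllers and of whether its stage is open. An alarm in an open stage flags all $R$ rows. Lemma 3(a) then gives

$$Z\ge L_R:=\frac{R\delta^2}4\sum_{j=0}^{n-1}h^{2j}.$$

Bonferroni's inequality yields

$$\mathbb P(Z\ge L_R)\ge\frac{\omega}{\delta^2(R+1)}-\frac{J^2}{(R+1)^2}.$$

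Take the smallest $R$ with $L_R\ge L$ and let $L\to\infty$. Then let $n,J\to\infty$ and finally $\delta\to0$. Lemma 3(c) gives the lower limit $\lambda\pi(1-\pi)/4$.

*Lower bounds with LD.* Use the linked design with $R=\lceil(n+n^{2/3})/\theta\rceil$, and let $n\to\infty$. Call a stage *heavy* in either of two cases:

- The controller chooses a row with no noisy gene.
- The controller chooses a column, and at least $n$ rows have no noisy gene outside that column.

An open heavy stage forces $N_{t\delta}\ge n$ by Lemma 3(b).

The controller chooses some column with probability

$$\frac{n(1-t)}{Rt+n(1-t)}=(1+o(1))\,\theta\,\frac{1-t}t,$$

which tends to zero. Given that column, the number of qualifying rows is $\mathrm{Binomial}(R,\theta)$. It is at least $n$ with probability tending to one, by Chebyshev's inequality. A chosen row has no noisy gene with probability $h^2\theta$. The probability $q_n$ of a heavy stage therefore satisfies

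$$nq_n\to\lambda\Big(h^2+\frac{1-t}t\Big)=\frac{\lambda t-t^2}{t^2}.$$

Heaviness is independent across stages and independent of whether the stage is open. With $\varepsilon=t\delta$, Bonferroni's inequality gives

$$n\varepsilon^2\,\mathbb P(N_\varepsilon\ge n)\ge n\varepsilon^2\Big(\frac{q_n\omega}{\delta^2}-J^2q_n^2\Big)=(\lambda t-t^2)\,\omega+o(1).$$

By Lemma 3(c), the lower limit is at least $(\lambda t-t^2)\{\pi(1-\pi)-\delta\}$ as $J\to\infty$. Monotonicity in $n$ removes the restriction to odd $n$.

Take $t=\min(1,\lambda/2)$. Then $\delta\le2\varepsilon$, which proves the lower bound for counts. That bound is trivial unless $2\varepsilon<\pi(1-\pi)$, in which case $\delta$ is an admissible step size.

For the burden, use $Z\ge\varepsilon^2N_\varepsilon$ with the smallest odd $n\ge L/\varepsilon^2$, and let $\delta\to0$ last. This gives the constant $\kappa$. The choice $t=1$ gives $\lambda-1$ for $Z^*$ by Lemma 3(b). All four entries of Table 1 follow. ∎
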